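\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Averaged Lipschitzness over All Interpolants]{The Least Averaged Lipschitzness over All Interpolants in Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
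\setcounter{tocdepth}{1}

\begin{abstract}
Chen, Vanden-Eijnden and Xu choose the scalar schedule of a stochastic interpolant by minimizing the averaged squared Lipschitzness $A_2=\int_0^1\bE\|\nabla b_t(I_t)\|_2^2\dd t$ of its drift. We ask how small $A_2$ can be when nonlinear interpolants are allowed, and we find the exact answer. For smooth positive densities on $\bR^d$, $d\ge2$, whose log-densities have finite variance, the infimum is $d^{-2}$ times the squared Wasserstein distance between the laws of the two log-densities. For the target $\sfN(0,M)$ it is $(\log\det M)^2/(4d^2)$, and it is zero for every volume-preserving image of the noise. We also find the least value that can be approached by uniformly small perturbations of a given drift that keep its target. This value depends only on the convex minorant in time of the log-determinant of the flow. It follows that, for Gaussian targets, kinetic energy and $A_2$ can be brought to their infima simultaneously. Finally, our method computes Li's transport Hessian distance of the entropy on the torus, and shows that it is degenerate in every dimension $d\ge2$.
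\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
A flow-based generative model turns noise into data by solving an ordinary differential equation (ODE) \cite{AV,ABV,Lipman,Liu}. Many drifts produce the same target, so one needs a criterion to choose among them. The classical criterion is kinetic energy. Its minimum over all drifts is the squared Wasserstein distance, by the Benamou--Brenier formula \cite{BB}.

Chen, Vanden-Eijnden and Xu \cite{CVX} proposed a criterion aimed at numerical integration: the mean square of the Jacobian of the drift along the flow. They minimized it over scalar schedules, and the resulting schedules improve few-step sampling. They mention that one could minimize over all nonlinear interpolants instead \cite[Section 3.2]{CVX}, but do not pursue this. In this paper we find the analogue of the Benamou--Brenier formula for their criterion.

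\subsection{Basics of interpolants and averaged Lipschitzness}
A stochastic interpolant is a differentiable process $I_t$ joining $z\sim\rho_0$ to $x_1\sim\rho_1$. Its drift is $b_t(x)=\bE[\dot I_t\mid I_t=x]$, and the flow $X_t$ of the ODE $\dot X_t=b_t(X_t)$ carries $\rho_0$ to the law $\rho_t$ of $I_t$. Scalar schedules are the case $I_t=\alpha_tz+\beta_tx_1$ with $z\sim\sfN(0,\Id)$ independent of $x_1$. We work directly with drifts.

Throughout, $d\ge2$ and $2\le p<\infty$. The matrix norm $\|\cdot\|$ is either the operator norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$. We put $\kappa=\|\Id\|/d$, which is $1/d$ in the first case and $1/\sqrt d$ in the second. Then
\begin{equation}\label{eq:trace}
\kappa\,|\tr B|\le\|B\|,\qquad\text{with equality exactly when $B$ is a multiple of $\Id$.}
\end{equation}

\begin{definition}
A drift $b\in C^\infty([0,1]\times\bR^d;\bR^d)$ is \emph{admissible} from $\rho_0$ to $\rho_1$ if it generates diffeomorphisms $X_t$ of $\bR^d$, $0\le t\le1$, with $(X_1)_\#\rho_0=\rho_1$. Writing $\rho_t=(X_t)_\#\rho_0$, we set
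\[
A_p(b)=\int_0^1\!\!\int\|\nabla b_t(x)\|^p\rho_t(x)\dd x\dd t .
\]
The infimum over admissible drifts is denoted by $A_p^\star(\rho_0,\rho_1)$. The same definitions apply on $\bT^d=\bR^d/\mathbb Z^d$.
\end{definition}

The criterion of \cite{CVX} is $A_2$ with the operator norm. The exponents $p=2k$ are suggested there as well.

When $\rho_0=\sfN(0,\Id)$, every admissible drift comes from an interpolant with independent endpoints. Following \cite{AV}, take
\[
I_t=X_t(Z_t),\qquad Z_t=\cos(\tfrac{\pi t}2)\,z+\sin(\tfrac{\pi t}2)\,X_1^{-1}(x_1).
\]
Here $Z_t$ is standard Gaussian, and $\dot Z_t$ is centered and independent of $Z_t$. Hence $\bE[\dot I_t\mid I_t=x]=b_t(x)$.

\subsection{This work}
What does averaged Lipschitzness measure about the target once the interpolant is free? We show that it measures the change of volume that transport requires, and nothing else.
\begin{itemize}
\item In Section~\ref{sec:value} we prove that $A_p^\star(\rho_0,\rho_1)^{1/p}$ is $\kappa$ times the one-dimensional $W_p$ distance between the laws of $\log\rho_0(z)$ and $\log\rho_1(x_1)$ (Theorem~\ref{thm:main}). The drifts we construct are smooth and reach the target exactly. The only tail assumption is that these two laws have finite $p$th moments.
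\item In Section~\ref{sec:near} we compute the lower semicontinuous envelope of $A_p$ under uniform convergence of drifts with a fixed target (Theorem~\ref{thm:near}). Shear and rotation make no contribution to it. Neither does an expansion that is later undone.
\item In Section~\ref{sec:examples} we evaluate the formulas for Gaussians, Gaussian mixtures and log-concave targets. For Gaussians we also solve the problem with an added kinetic energy term. We then compute the transport Hessian distance on $\bT^d$.
\end{itemize}

\subsection{Related work}
Earlier optimality results for this criterion concern restricted families of flows. Besides the scalar schedules of \cite{CVX}, Becker et al.\ \cite{Becker} study scalar schedules in the worst case over Gaussians with a given condition number. Claustre et al.\ \cite{Claustre} minimize the Frobenius version of $A_2$, and its sum with kinetic energy, over direction-dependent linear schedules between commuting Gaussians. That sum was introduced as a regularizer by Finlay et al.\ \cite{Finlay}. Tsimpos et al.\ \cite{Tsimpos} minimize the worst-case Lipschitz constant over time changes of a fixed flow, and St\'ephanovitch \cite{Steph} bounds that constant for flow matching drifts. Hurault, Moreau and Peyr\'e \cite{Hurault} observe that $A_2$ omits a time-derivative term of the discretization error.

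The closest work is that of Li. With the Frobenius norm and gradient drifts, $A_2$ is the action of the transport Hessian metric of the entropy, defined on $\bT^d$ in \cite{Li1}. In dimension one, Li \cite{Li2} found the squared distance to be $\int|\log T'|^2\rho_0$, where $T$ is the monotone transport map. This vanishes only for translates. We know of no earlier formula for $d\ge2$, with or without the gradient constraint. Degenerate geodesic distances are known for other weak Riemannian metrics, notably from the work of Michor and Mumford \cite{MM}. Here the distance degenerates only in part, and we identify what remains.

Our proofs borrow several ideas. Building flows from rearrangements of small cubes goes back to Shnirelman \cite{Shn}. Flows with a prescribed Jacobian determinant, driven by a solution of the divergence equation, appear in \cite{BLL,BJM}. We control such a flow by a logarithmic estimate of Beale--Kato--Majda type \cite{BKM} and finish with Moser's argument \cite{Moser}. The passage to $\bR^d$ follows the scheme of Greene and Shiohama \cite{GS}. Cell problems like the one in Section~\ref{sec:near} are standard in relaxation theory \cite{Dac}.

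\section{The Optimal Value over All Interpolants}\label{sec:value}

\subsection{A formula in terms of information spectra}
We borrow the following term from information theory \cite{HV}.

\begin{definition}
The \emph{information spectrum} $\Lambda(\rho)$ of a probability density $\rho$ is the law of the real random variable $-\log\rho(x)$, where $x\sim\rho$.
\end{definition}

Its mean is the differential entropy. It is unchanged by volume-preserving diffeomorphisms.

\begin{theorem}\label{thm:main}
Let $\rho_0,\rho_1$ be smooth positive probability densities on $\bR^d$, $d\ge2$, with $\int\rho_i|\log\rho_i|^p<\infty$. Then
\begin{equation}\label{eq:main}
A_p^\star(\rho_0,\rho_1)=\kappa^p\,W_p^p\big(\Lambda(\rho_0),\Lambda(\rho_1)\big).
\end{equation}
The infimum is attained if and only if $\rho_1$ is the image of $\rho_0$ under a map $x\mapsto ax+m$ with $a>0$ and $m\in\bR^d$.

Formula \eqref{eq:main} also holds for smooth positive probability densities on $\bT^d$. There it remains true if only gradient drifts are allowed.
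\end{theorem}

\begin{proof}[Proof of the lower bound]
The continuity equation gives $-\frac{\mathrm d}{\mathrm dt}\log\rho_t(X_t)=(\dv b_t)(X_t)$. By \eqref{eq:trace} and Jensen's inequality,
\begin{equation}\label{eq:lower}
A_p(b)\ge\kappa^p\int_0^1\!\!\int|\dv b_t|^p\rho_t\dd x\dd t\ge\kappa^p\,\bE\big|\log\rho_0(z)-\log\rho_1(X_1(z))\big|^p .
\end{equation}
The pair $(-\log\rho_0(z),-\log\rho_1(X_1(z)))$ is a coupling of the two spectra.
\end{proof}

\begin{remark}
The lower bound also covers interpolants whose drift is singular at $t=0$ or $t=1$. Suppose that $b$ and $\rho>0$ are $C^1$ on $(0,1)\times\bR^d$, that $\int_0^1\bE|\dot I_t|\dd t<\infty$, and that $\rho_t$ is continuous in $L^1$ at the endpoints. For $0<s<t<1$, the ODE can be solved on $[s,t]$ from almost every point and carries $\rho_s$ to $\rho_t$ \cite[Proposition 8.1.8]{AGS}. So \eqref{eq:lower} applies on $[s,t]$. Now let $s\to0$ and $t\to1$. Convergence of densities in $L^1$ implies weak convergence of their spectra, under which $W_p$ is lower semicontinuous.
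\end{remark}

The bound \eqref{eq:lower} looks far from sharp, since equality in its first step asks for a flow that only dilates and translates. The reason it is sharp is that stretching a layer of mass $\varepsilon$ to a fixed width costs about $\varepsilon\log^p(1/\varepsilon)$. One can therefore crack the density into small grains separated by near vacuum, at almost no cost. The grains can be dilated separately and, when $d\ge2$, moved past one another. The main difficulty is to close the cracks and reach $\rho_1$ exactly, after the small mass between the grains has been stirred in an uncontrolled way.

\subsection{The upper bound in a bounded region}
A \emph{container} $\Omega$ is an open ball, cube or spherical shell in $\bR^d$, or the torus $\bT^d$. Two smooth positive functions $\rho,\sigma$ on $\overline\Omega$ are \emph{compatible} if $\rho-\sigma\in C_c^\infty(\Omega)$ and $\int_\Omega\rho=\int_\Omega\sigma$. Their mass need not be one. A \emph{move} is a drift in $C_c^\infty((0,1)\times\Omega;\bR^d)$. On the torus we also require a move to be a gradient at each time. Let $D_\Omega(\rho,\sigma)$ be the infimum of $A_p(b)^{1/p}$ over moves that carry $\rho$ to $\sigma$.

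The \emph{length} $\int_0^1\|\nabla b_t\|_{L^p(\rho_t)}\dd t$ is at most $A_p(b)^{1/p}$ and is invariant under changes of time. Reparametrizing to nearly constant speed shows that $D_\Omega$ is also the infimum of the length. Thus $D_\Omega$ is symmetric and satisfies the triangle inequality. Drifts that are piecewise smooth in time may be used too, since a change of time turns them into moves. Running a move in time $\tau$ multiplies $A_p$ by $\tau^{1-p}$.

The first lemma lets us open and close cracks.

\begin{lemma}\label{lem:heal}
Let $\sigma$ be smooth and positive on $\overline\Omega$, and let $L>0$. There is $C=C(\Omega,\sigma,L,p)$ such that
\[
D_\Omega(\rho,\sigma)\le C\|\rho-\sigma\|_{L^p(\Omega)}
\]
for every $\rho\le L$ that is compatible with $\sigma$.
\end{lemma}

The constant depends neither on the derivatives of $\rho$ nor on a lower bound for $\rho$. The second lemma moves the grains.

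\begin{lemma}\label{lem:grains}
For $\tau=0,1$, let $U_1^\tau,\dots,U_n^\tau$ be disjoint nonempty open subsets of $\Omega$. Let $m_1,\dots,m_n>0$ and $f^\tau=\sum_im_i|U_i^\tau|^{-1}\mathbf 1_{U_i^\tau}$. For every $\delta\in(0,1)$ there are a function $g\in C_c^\infty(\Omega)$ and a move, with flow $X_t$, such that
\[
0\le g\le f^0,\qquad (X_1)_\#g\le f^1,\qquad\int g\ge(1-\delta)\int f^0 ,
\]
and the length of the move, started from $g$, is at most
\[
\kappa\Big(\sum_im_i\big|\log(|U_i^1|/|U_i^0|)\big|^p\Big)^{1/p}.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:heal} and~\ref{app:grains}. Together they give the following.

\begin{proposition}\label{prop:local}
Let $\rho_0,\rho_1$ be compatible on a container $\Omega$, and let $\pi$ be any measure on $\Omega\times\Omega$ with marginals $\rho_0$ and $\rho_1$. Then
\[
D_\Omega(\rho_0,\rho_1)^p\le\kappa^p\int|\log\rho_0(x)-\log\rho_1(y)|^p\dd\pi(x,y).
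\]
\end{proposition}

\begin{proof}
Call the integral $\mathcal I$, let $L$ bound $\rho_0$ and $\rho_1$, and fix $\delta<1/2$. Intersect $\Omega$ with the open cubes of a fine grid, and let $f^\tau$ equal the average of $\rho_\tau$ on each resulting cell. The functions $\log\rho_\tau$ are uniformly continuous. So for a fine enough grid,
\[
\|f^\tau-\rho_\tau\|_{L^1}\le\delta,\qquad\int|\log f^0(x)-\log f^1(y)|^p\dd\pi\le\mathcal I+\delta .
\]
Let $i=(Q,Q')$ range over the pairs of cells with $m_i=\pi(Q\times Q')>0$. Slice each $Q$ by parallel hyperplanes into open sets $U_i^0$ with $m_i/|U_i^0|=f^0|_Q$. Slice each $Q'$ likewise into sets $U_i^1$ with $m_i/|U_i^1|=f^1|_{Q'}$. Lemma~\ref{lem:grains} gives $g$ and a move $b$ whose length from $g$ is at most $\kappa(\mathcal I+\delta)^{1/p}$.

Let $E\subset\Omega$ be a compact set containing the supports of $g$ and of all $b_t$. For small $\varepsilon>0$ choose a smooth $0<\zeta\le1$ with $\zeta=\varepsilon$ on $E$, $\zeta=1$ near $\partial\Omega$ and $\int\zeta\le2\varepsilon|\Omega|$. On the torus take $\zeta\equiv\varepsilon$. Put
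\[
\tilde\rho_0=cg+\zeta\rho_0,\qquad\tilde\rho_1=(X_1)_\#\tilde\rho_0,
\]
where $c$ is chosen so that $\int\tilde\rho_0=\int\rho_0$. Then $1-O(\varepsilon)\le c\le1/(1-\delta)$, and $\tilde\rho_\tau$ is compatible with $\rho_\tau$.

The map $X_1$ does not depend on $\varepsilon$ and is the identity outside $E$. Hence, for small $\varepsilon$, we have $\tilde\rho_\tau\le3L$ and $\|\tilde\rho_\tau-\rho_\tau\|_{L^1}\le C\delta$. Lemma~\ref{lem:heal} with $\sigma=\rho_\tau$ gives $D_\Omega(\tilde\rho_\tau,\rho_\tau)\le C\delta^{1/p}$, with $C$ independent of $\delta$ and $\varepsilon$. Using $b$ to go from $\tilde\rho_0$ to $\tilde\rho_1$, we obtain
\[
D_\Omega(\rho_0,\rho_1)\le2C\delta^{1/p}+\kappa\Big(\frac{\mathcal I+\delta}{1-\delta}\Big)^{1/p}+\big(2\varepsilon L|\Omega|\big)^{1/p}\sup\|\nabla b\| .
\]
Let $\varepsilon\to0$, and then $\delta\to0$.
\end{proof}

\subsection{From bounded regions to the whole space}

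\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
By disintegration, any coupling of two spectra lifts to a coupling of the densities. So Proposition~\ref{prop:local} gives the upper bound on $\bT^d$, with gradient drifts.

On $\bR^d$ we pass through an intermediate density $\sigma$. Fix a radius $R_0$ and set
\[
\varepsilon=\sum_{i=0,1}\int_{|x|>R_0}\rho_i(1+|\log\rho_i|)^p .
\]
Let $r_k=\rho_0$ for even $k$ and $r_k=\rho_1$ for odd $k$. Given $R_k$, put $m_k=\int_{|x|>R_k}r_k$. Choose $R_{k+1}\ge R_k+1$ so that both $\rho_0$ and $\rho_1$ have mass at most $m_k/4$ beyond $R_{k+1}$.

Set $\sigma=\rho_0$ on $\{|x|\le R_0\}$. On $E_k=\{R_k\le|x|\le R_{k+1}\}$ set
\[
\sigma=\zeta r_k+\zeta'r_{k+1}+c_k(1-\zeta-\zeta')r_k .
\]
Here $\zeta$ and $\zeta'$ are cutoffs with disjoint supports, equal to one near the inner and the outer sphere respectively, and $c_k$ is fixed by $\int_{E_k}\sigma=m_k-m_{k+1}$. As the supports shrink, $c_k$ tends to $(m_k-m_{k+1})/\int_{E_k}r_k\in[3/4,4/3]$. We take them so thin that $c_k>0$ and $\int_{E_k}\sigma|\log\sigma|^p\le2\int_{E_k}r_k(1+|\log r_k|)^p$. Then $\sigma$ is a smooth positive probability density. It equals $r_k$ near the sphere of radius $R_k$, has mass $m_k$ beyond that sphere, and satisfies
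\begin{equation}\label{eq:tail}
\int_{|x|>R_0}\sigma|\log\sigma|^p\le2\varepsilon .
\end{equation}

The densities $\rho_0$ and $\sigma$ are compatible on each shell $\{R_{2k}<|x|<R_{2k+2}\}$. Apply Proposition~\ref{prop:local} on each of these, with any coupling and with summable errors, and run all the moves at once. Their sum is locally finite and every trajectory stays in its shell, so the sum is admissible from $\rho_0$ to $\sigma$. By \eqref{eq:tail} its cost is at most $C\varepsilon$, where $C$ depends only on $p$.

Likewise, $\sigma$ and $\rho_1$ are compatible on the ball $\{|x|<R_1\}$ and on each shell $\{R_{2k+1}<|x|<R_{2k+3}\}$. This gives an admissible drift from $\sigma$ to $\rho_1$ of cost at most $\kappa^pW_p^p(\Lambda',\Lambda'')+C\varepsilon$. Here $\Lambda'$ is the law of $-\log\sigma$ under $\sigma$, and $\Lambda''$ is the law of $-\log\rho_1$ under $\rho_1$, both conditioned on the ball.

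As $R_0\to\infty$ we have $\varepsilon\to0$. By \eqref{eq:tail}, $\Lambda'\to\Lambda(\rho_0)$ and $\Lambda''\to\Lambda(\rho_1)$ in total variation and with convergence of $p$th moments, hence in $W_p$. Run the two drifts in succession, for times $\tau$ and $1-\tau$. Letting $R_0\to\infty$ and then $\tau\to0$ proves \eqref{eq:main}.

Suppose that $b$ attains the infimum. Then \eqref{eq:lower} is an equality, so $\nabla b_t(x)$ is everywhere a multiple of $\Id$. The $i$th component of $b_t$ then depends only on the $i$th coordinate, and all components have the same derivative. Since $d\ge2$, this derivative is constant in $x$. Thus $X_1(x)=ax+m$ with $a>0$. Conversely, the flow $X_t(x)=a^tx+tm$ shifts the spectrum by $d\log a$ and costs exactly $\kappa^p|d\log a|^p$.
\end{proof}

\section{Optimizing Averaged Lipschitzness near a Given Drift}\label{sec:near}

The flows above carry grains along long detours. One might hope to exclude such flows by staying close to a reasonable drift. In this section we determine exactly what that restriction achieves.

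\subsection{The relaxed criterion}
For a smooth function $H$ on $[0,1]$, let $\check H$ be the greatest convex function below $H$. It is Lipschitz, agrees with $H$ at $0$ and $1$, and is affine on each interval where $\check H<H$. It has the classical taut string property
\begin{equation}\label{eq:taut}
\int_0^1|\check H'|^p=\min\Big\{\int_0^1|y'|^p:\ y\in W^{1,p},\ y\le H,\ y(0)=H(0),\ y(1)=H(1)\Big\}.
\end{equation}
Indeed, $\phi=p|\check H'|^{p-2}\check H'$ is nondecreasing, and $\mathrm d\phi$ is carried by $\{\check H=H\}$. So
\[
\int|y'|^p-\int|\check H'|^p\ge\int\phi\,(y-\check H)'=\int(\check H-y)\dd\phi\ge0 .
\]

\begin{theorem}\label{thm:near}
Let $b$ be admissible from $\rho_0=\sfN(0,\Id)$ to $\rho_1$, with flow $X_t$ and $A_p(b)<\infty$. Put $H_x(t)=\log\det\nabla X_t(x)$ and
\[
\bar A_p(b)=\kappa^p\,\bE\int_0^1|\check H_z'(t)|^p\dd t,\qquad z\sim\rho_0 .
\]
\begin{enumerate}
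\item[(i)] If $b^n$ are admissible from $\rho_0$ to $\rho_1$ and $b^n\to b$ locally uniformly on $[0,1]\times\bR^d$, then $\liminf A_p(b^n)\ge\bar A_p(b)$.
\item[(ii)] There are $b^n$, admissible from $\rho_0$ to $\rho_1$ and with flows $X^n_t$, such that $b^n-b$ has compact support in $(0,1)\times\bR^d$ and
\[
\sup_{t,x}|b^n_t(x)-b_t(x)|\to0,\qquad\sup_{t,x}|X_t^n(x)-X_t(x)|\to0,\qquad A_p(b^n)\to\bar A_p(b).
\]
\end{enumerate}
\end{theorem}

The convex minorant appears because grains may fill less volume than the flow offers them, but never more.

\begin{proof}[Proof of (i)]
Pass to a subsequence along which $A_p(b^n)$ converges to the lower limit, which we may assume finite. Let $y_x^n(t)=\log\det\nabla X^n_t(x)$. By \eqref{eq:trace}, $\kappa^p\,\bE\int_0^1|(y_z^n)'|^p\le A_p(b^n)$. Along a further subsequence, $(y^n)'$ converges weakly in $L^p(\mathrm dt\otimes\rho_0)$ to some $y'$. Put $y_x(t)=\int_0^ty'_x$. Then $y^n(t)\to y(t)$ weakly in $L^p(\rho_0)$ for every $t$.

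Since $b$ is locally Lipschitz, Gr\"onwall's inequality gives $X^n\to X$ locally uniformly. Hence $y_x^n(1)=\log\rho_0(x)-\log\rho_1(X_1^n(x))$ converges locally uniformly to $H_x(1)$, and so $y_x(1)=H_x(1)$ for almost every $x$. For a closed ball $B$, Jensen's inequality gives
\[
\exp\Big(\frac1{|B|}\int_By_x(t)\dd x\Big)\le\limsup_n\frac{|X_t^n(B)|}{|B|}\le\frac{|X_t(B)|}{|B|}=\frac1{|B|}\int_Be^{H_x(t)}\dd x .
\]
Shrinking $B$ shows that, for almost every $x$, $y_x(t)\le H_x(t)$ at all rational $t$, and hence at all $t$. Now use \eqref{eq:taut} and the weak lower semicontinuity of the norm.
\end{proof}

\subsection{Construction of the perturbation}
For (ii) we first treat one infinitesimal cell carried by the flow. Let $\square=(-\frac12,\frac12)^d$, and let $(F_t)_{0\le t\le1}$ be a smooth path of matrices with positive determinant. For a move $v$ in $\square$ with flow $\psi_t$, define
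\[
\mathcal C(F,v)=\int_0^1\!\!\int_\square\big\|\dot F_tF_t^{-1}+F_t\nabla v_t(\psi_t(\xi))F_t^{-1}\big\|^p\dd\xi\dd t .
\]

\begin{lemma}\label{lem:cell}
Let $H(t)=\log\det F_t$. For every $\delta>0$ there is a move $v$ in $\square$ such that $\psi_1$ preserves volume and $\mathcal C(F,v)<\kappa^p\int_0^1|\check H'|^p+\delta$.
\end{lemma}

The proof, in Appendix~\ref{app:cell}, applies Proposition~\ref{prop:local} repeatedly.

\begin{proof}[Proof of Theorem~\ref{thm:near}(ii)]
Let $\Theta:(0,1)^d\to\bR^d$ apply the Gaussian quantile function to each coordinate, so that it carries Lebesgue measure to $\rho_0$. Put
\[
Y_t=X_t\circ\Theta,\qquad F_t^a=\nabla Y_t(a),\qquad r(a)=\kappa^p\int_0^1|\check H_{\Theta(a)}'|^p .
\]
Then $\dot F_t^a(F_t^a)^{-1}=\nabla b_t(Y_t(a))$, and $\log\det F_t^a-H_{\Theta(a)}(t)$ does not depend on $t$. Also $\int r=\bar A_p(b)$. By \eqref{eq:taut}, $\|\check H'\|_{L^p}$ is the distance in $L^p$ from $H'$ to a fixed set, so $r$ is continuous.

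Fix $\delta>0$. Choose a closed cube $E\subset(0,1)^d$ such that the trajectories $Y_t(a)$ with $a\notin E$ contribute at most $\delta$ to $A_p(b)$. For fixed $v$, the quantity $\mathcal C(F^a,v)$ is continuous in $a$. By Lemma~\ref{lem:cell} and compactness there is a finite set of moves, each with a volume-preserving time-one map, such that every $a\in E$ satisfies $\mathcal C(F^a,v)<r(a)+\delta$ for one of them.

Divide $E$ into cubes $Q$ of side $h$ with centers $a_Q$. For each $Q$ choose such a move $v^Q$ for $a_Q$, with flow $\psi^Q_t$. Define $\Psi_t(a_Q+h\xi)=a_Q+h\psi^Q_t(\xi)$ on $Q$, and let $\Psi_t$ be the identity outside $E$. Since $\Psi_1$ preserves volume, the flow $\tilde X_t=Y_t\circ\Psi_t\circ\Theta^{-1}$ carries $\rho_0$ exactly to $\rho_1$. Its drift equals $b_t$ outside $Y_t(E)$, and for $a=a_Q+h\xi\in Q$ it is
\[
\tilde b_t(Y_t(a))=b_t(Y_t(a))+hF_t^av_t^Q(\xi).
\]
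Only finitely many moves occur and $E$ is compact. Therefore $\tilde b-b$ and $\tilde X-X$ are $O(h)$ uniformly, and
\[
\nabla\tilde b_t(Y_t(a))=\dot F_t^{a_Q}(F_t^{a_Q})^{-1}+F_t^{a_Q}\nabla v_t^Q(\xi)(F_t^{a_Q})^{-1}+O(h).
\]
It follows that
\[
A_p(\tilde b)\le\delta+\sum_Qh^d\,\mathcal C(F^{a_Q},v^Q)+O(h)\le\bar A_p(b)+3\delta
\]
for small $h$. Let $\delta\to0$, with $h$ small enough for each $\delta$, and use (i) for the reverse inequality.
\end{proof}

\begin{remark}
Fix an explicit Runge--Kutta method and a time grid. Since $b^n\to b$ uniformly and $b$ is continuous, the numerical solution for $b^n$ converges to that for $b$ from every initial point. So the drop from $A_p(b)$ to $\bar A_p(b)$ brings no gain in accuracy in the limit.
\end{remark}

\section{Examples and Consequences}\label{sec:examples}
Unless stated otherwise, $p=2$, the norm is the operator norm, and $\rho_0=\sfN(0,\Id)$.

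\subsection{Gaussians}
Let $\rho_1=\sfN(0,M)$, where $M$ has eigenvalues $\lambda_1,\dots,\lambda_d>0$. Its information spectrum is that of $\rho_0$ shifted by $\frac12\log\det M$. Therefore
\begin{equation}\label{eq:gauss}
A_2^\star=\frac14\Big(\frac1d\sum_{j=1}^d\log\lambda_j\Big)^2 .
\end{equation}
The optimal scalar schedule for $M\preceq\Id$ and the matrix-valued schedule of \cite[Section 3.5]{CVX} both give $\frac14\max_j\log^2\lambda_j$. They are thus optimal among all interpolants only when $M$ is a multiple of $\Id$. If a single eigenvalue differs from one, nonlinear interpolants gain a factor $d^2$. If $\det M=1$, the infimum is zero whatever the condition number. It is also zero for the law of $(z_1,z_2+f(z_1),z_3,\dots,z_d)$, for any smooth $f$.

\subsection{Comparison with optimal transport}
Let $\mathcal K(b)=\int_0^1\int|b_t|^2\rho_t$ be the kinetic energy. Among linear drifts, $\mathcal K$ and $A_2$ select different flows \cite{CVX,Claustre}. Among all drifts the conflict disappears.

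\begin{proposition}
For the target $\sfN(0,M)$, either matrix norm, and every $\gamma\ge0$,
\[
\inf_b\big\{\mathcal K(b)+\gamma A_2(b)\big\}=\|M^{1/2}-\Id\|_F^2+\frac{\gamma\kappa^2}4(\log\det M)^2 .
\]
One sequence of drifts is minimizing for all $\gamma$, and it converges uniformly to the optimal transport drift.
\end{proposition}

\begin{proof}
The two terms on the right are the separate infima, by \cite{BB} and Theorem~\ref{thm:main}. Let $b$ be the drift of $X_t(x)=(1-t)x+tM^{1/2}x$. The function $H(t)=\sum_j\log(1-t+t\sqrt{\lambda_j})$ is concave, so $\check H(t)=\frac t2\log\det M$ and $\bar A_2(b)=A_2^\star$. Take $b^n$ from Theorem~\ref{thm:near}(ii). Since $b$ is globally Lipschitz in $x$, $b^n_t\circ X^n_t\to b_t\circ X_t$ uniformly. Hence $\mathcal K(b^n)\to\mathcal K(b)$.
\end{proof}

\begin{remark}
Relaxation can reverse the ranking of the two flows. Let $M\preceq\Id$ have least eigenvalue $\lambda_\star<1$. Under the schedule of \cite{CVX}, the $j$th variance at time $t$ is
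\[
\frac{(\lambda_j-\lambda_\star)+(1-\lambda_j)\lambda_\star^t}{1-\lambda_\star}.
\]
This is log-convex in $t$, and strictly so if $\lambda_\star<\lambda_j<1$. If there is such an eigenvalue, then $\check H=H$ is not affine. So $\bar A_2>A_2^\star$ for this schedule, whereas $\bar A_2=A_2^\star$ for optimal transport.
\end{remark}

\subsection{Gaussian mixtures}
Let $\rho_1=\sum_jw_j\sfN(m_j,\Id)$ be a finite mixture. Couple the endpoints by $x_1=m_J+z$, where $J$ has law $(w_j)$ and is independent of $z$. Put $\ell=\log\rho_0(z)-\log\rho_1(x_1)$. Then $\ell\le\log(1/w_J)$ and $\bE e^{-\ell}=1$. Since $s^2\le e^s$ for $s\ge0$, we have $\ell^2\le\log^2w_J+e^{-\ell}$. Theorem~\ref{thm:main} gives
\[
A_2^\star\le\frac1{d^2}\Big(1+\sum_jw_j\log^2w_j\Big),
\]
wherever the means lie. For the mixture tested in \cite[Section 4.2]{CVX}, with $d=1000$ and weights $0.3$ and $0.7$, this is less than $2\times10^{-6}$.

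\subsection{Log-concave distributions}
Let $\rho_1$ be smooth, positive and log-concave, with entropy $h$ and entropy power $\mathcal N=e^{2h/d}/(2\pi e)$. The means of the two spectra differ by $\frac d2\log\mathcal N$. The variance of $\Lambda(\rho_0)$ is $d/2$, and the variance of the spectrum of any log-concave density on $\bR^d$ is at most $d$ \cite{FMW}. Bounding $W_2$ below by the difference of means and above by the independent coupling, we get
\[
\frac14\log^2\mathcal N\le A_2^\star\le\frac14\log^2\mathcal N+\frac3{2d}.
\]
No bound on the Hessian of $\log\rho_1$ enters.

\subsection{The transport Hessian distance}
For the Boltzmann--Shannon entropy, Li's squared distance on $\bT^d$ is the infimum of $\int_0^1\int\|\nabla^2\Phi_t\|_F^2\rho_t$ subject to $\partial_t\rho+\dv(\rho\nabla\Phi)=0$ with fixed endpoints \cite[Definition 3 and Example 3]{Li1}. By Theorem~\ref{thm:main}, for $d\ge2$,
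\[
\mathrm{Dist}_{\mathrm H}(\rho_0,\rho_1)=\frac1{\sqrt d}\,W_2\big(\Lambda(\rho_0),\Lambda(\rho_1)\big).
\]
It vanishes exactly when $\rho_0$ and $\rho_1$ are rearrangements of one another. For example, $\rho(x)$ and $\rho(2x)$ are at distance zero.

\subsection{Stronger criteria}
Two elementary observations show that the degeneracy is tied to polynomial moments of the Jacobian.

First, exponential moments do control the shape of the target. Gr\"onwall's inequality gives $\|\nabla X_1-\Id\|_2\le\exp(\int_0^1\|\nabla b_t(X_t)\|_2\dd t)-1$. Apply the Gaussian Poincar\'e inequality to $X_1(z)-z$, and then Jensen's inequality in time. This yields
\[
\inf_{m\in\bR^d}W_2^2\big(\rho_1,\sfN(m,\Id)\big)\le d\int_0^1\!\!\int\big(e^{\|\nabla b_t\|_2}-1\big)^2\rho_t\dd x\dd t .
\]

Second, the Gaussian schedules of \cite{CVX} are optimal among all admissible drifts for the worst-case criterion $\ell=\int_0^1\sup_x\|\nabla b_t(x)\|_2\dd t$. Indeed, if $\ell<\infty$ then $X_1$ and its inverse are $e^\ell$-Lipschitz. The change of variables formula then shows that $\langle X_1(x),M^{-1}X_1(x)\rangle-|x|^2$ is bounded. Letting $X_1(x)$ tend to infinity along the $j$th eigenvector gives $|X_1(x)|/|x|\to\sqrt{\lambda_j}$. Hence $\ell\ge\frac12\max_j|\log\lambda_j|$, which is the value those schedules attain.

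\section{Conclusions}
In dimension at least two, the least averaged Lipschitzness over all interpolants is a one-dimensional transport cost between information spectra. Near a given drift, the least value is set by the convex minorant of the log-determinant of the flow. Both statements hold for every finite exponent $p\ge2$.

These results do not conflict with the gains reported in \cite{CVX}. They show that the restriction to a small family of interpolants is an essential part of that method. Our nearly optimal drifts have very large gradients on sets of very small mass, and we do not propose them as samplers.

The constructions give no rates. It remains open how quickly the infimum is approached under a bound on the worst-case Lipschitz constant or on the size of a network. We also do not know the optimal value for exponential moments.

\appendix

\section{Technical Details for Closing Cracks}\label{app:heal}

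\subsection{Solving the divergence equation}
We use the following standard estimates.

\begin{lemma}\label{lem:div}
Let $\sigma$ be smooth and positive on the closure of a container $\Omega$. There is a linear map $\cS_\sigma$ from $\{g\in C_c^\infty(\Omega):\int g=0\}$ to $C_c^\infty(\Omega;\bR^d)$ such that $\dv(\sigma\cS_\sigma g)=g$ and
\begin{align}
\|\cS_\sigma g\|_{W^{1,p}}&\le C_1\|g\|_{L^p},\label{eq:S1}\\
\|\cS_\sigma g\|_{C^1}&\le C_2\big(\|g\|_\infty\log(e/r)+r\|\nabla g\|_\infty\big),\qquad0<r\le1.\label{eq:S2}
\end{align}
The constant $C_1$ depends only on $\Omega$, $p$ and an upper bound for $\|\log\sigma\|_{C^1}$, and $C_2$ depends only on $\Omega$ and $\sigma$. The field $\cS_\sigma g$ varies smoothly along smooth paths of $\sigma$. On the torus it is a gradient.
\end{lemma}

\begin{proof}
First let $\Omega$ be a bounded domain that is star-shaped with respect to a ball. Let $\omega$ be a smooth bump of integral one in that ball. Bogovskii's operator is
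\[
\mathcal Bg(x)=\int g(x-y)N(x,y)\dd y,\qquad N(x,y)=y\int_0^\infty\omega(x+sy)(1+s)^{d-1}\dd s .
\]
For $g\in C_c^\infty(\Omega)$ with zero mean, it satisfies $\mathcal Bg\in C_c^\infty(\Omega)$, $\dv\mathcal Bg=g$ and $\|\mathcal Bg\|_{W^{1,p}}\le C\|g\|_{L^p}$ \cite[Lemma III.3.1]{Galdi}. For $x\in\Omega$ and $|y|\le\operatorname{diam}\Omega$, only $s\le C/|y|$ contributes, so
\[
|N|+|\nabla_xN|\le C|y|^{1-d},\qquad|\nabla_yN|\le C|y|^{-d}.
\]
Split the integral with a smooth cutoff at $|y|\approx r$. The inner part, differentiated as written, has $C^1$ norm at most $Cr\|g\|_{C^1}$. In the outer part take $x-y$ as the variable of integration, so that the derivative falls on the kernel. This part has $C^1$ norm at most $C\|g\|_\infty\log(e/r)$. Thus $\mathcal B$ satisfies \eqref{eq:S2}.

A shell is covered by finitely many narrow conical sectors, each star-shaped with respect to a ball. Take a subordinate smooth partition of unity $\chi_j$ in the angular variable, and a bump $\omega_j$ of integral one in each sector. With $a_j=\int\chi_jg$ we have $\sum_ja_j=0$, and so
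\[
g=\sum_j(\chi_jg-a_j\omega_j)+\sum_ja_j(\omega_j-\omega_1).
\]
Apply Bogovskii's operator in the $j$th sector to the $j$th term of the first sum. Since the shell is connected, each $\omega_j-\omega_1$ is the divergence of a fixed field in $C_c^\infty(\Omega)$. This defines $\mathcal B$ on a shell, with the same bounds. In all Euclidean containers we put $\cS_\sigma g=\sigma^{-1}\mathcal Bg$.

On the torus put $\cS_\sigma g=\nabla\phi$, where $\dv(\sigma\nabla\phi)=g$. Then
\[
\Delta\phi=g/\sigma-\nabla\log\sigma\cdot\nabla\phi .
\]
The Calder\'on--Zygmund estimate gives $\|\nabla^2\phi\|_{L^p}\le C(\|g\|_{L^p}+\|\nabla\phi\|_{L^p})$. Combine it with the interpolation inequality $\|\nabla\phi\|_{L^p}\le\varepsilon\|\nabla^2\phi\|_{L^p}+C_\varepsilon\|\nabla\phi\|_{L^2}$ and the energy estimate $\|\nabla\phi\|_{L^2}\le C\|g\|_{L^2}$. This proves \eqref{eq:S1}. Taking $p=2d$ gives $\|\nabla\phi\|_{C^{1/2}}\le C\|g\|_\infty$. By Schauder's estimate, the term $\nabla\log\sigma\cdot\nabla\phi$ therefore contributes at most $C\|g\|_\infty$ to $\|\nabla\phi\|_{C^1}$. The term $g/\sigma$ is treated by the splitting above, with the gradient of the Green's function in place of $N$.
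\end{proof}

\subsection{Proof of Lemma~\ref{lem:heal}}
Let $u=\rho/\sigma$, $m=\min(1,\min u)>0$ and $J_t=1-t+tu$. We build a flow whose Jacobian relative to $\sigma$ is close to $J_t$. Constants written $C$ depend only on $\Omega,\sigma,L,p$. Constants written $C'$ may depend on $\rho$ as well, but not on the time step $h$.

\medskip\noindent\textbf{The flow.}
Let $1/h$ be an integer and write $\underline t=h\lfloor t/h\rfloor$. Define the drift and its flow $X_t$, one time step after another, by
\[
\sigma q_t=(X_t)_\#(\rho-\sigma),\qquad b_t=\cS_\sigma(\sigma q_{\underline t}).
\]
This is well defined, because each $\sigma q_{\underline t}$ lies in $C_c^\infty(\Omega)$ and has zero mean. Put $\rho_t=(X_t)_\#\rho$ and $j_t=(\sigma\circ X_t)\det\nabla X_t/\sigma$. Then
\begin{equation}\label{eq:lag}
q_t\circ X_t=\frac{u-1}{j_t},\qquad\frac{\rho_t}\sigma\circ X_t=\frac u{j_t},\qquad\partial_t\log j_t=q_{\underline t}\circ X_t .
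\end{equation}
In Eulerian form,
\begin{equation}\label{eq:eul}
(\partial_t+b_t\cdot\nabla)q_t=-q_tq_{\underline t},\qquad(\partial_t+b_t\cdot\nabla)\log\frac{\rho_t}\sigma=-q_{\underline t}.
\end{equation}

\medskip\noindent\textbf{Bounds uniform in $h$.}
Let $T\le1$ be the largest time such that $\|j_t-J_t\|_\infty\le m/2$ on $[0,T]$. On this interval $m/2\le J_t/2\le j_t\le C'$, so $\|q_t\|_\infty\le C'$. Let $G(t)=e+\sup_{s\le t}\|\nabla q_s\|_\infty$. Taking $r=1/G(t)$ in \eqref{eq:S2} gives $\|b_t\|_{C^1}\le C'\log G(t)$. Differentiate the first equation of \eqref{eq:eul} in space and integrate along trajectories. This gives
\[
G(t)\le G(0)+C'\int_0^tG(s)\log G(s)\dd s .
\]
Hence $G\le C'$ on $[0,T]$, and so $\|b_t\|_{C^1}\le C'$ and $\|\partial_tq_t\|_\infty\le C'$. It follows that $\|q_t-q_{\underline t}\|_\infty\le C'h$. By \eqref{eq:lag} we get $|\partial_tj_t-(u-1)|\le C'h$, and therefore $\|j_t-J_t\|_\infty\le C'h$ on $[0,T]$. For small $h$ this forces $T=1$.

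\medskip\noindent\textbf{The length.}
The ratio $u/J_t$ lies between $u$ and $1$. So \eqref{eq:lag} and $j_t\ge J_t/2$ give $\rho_t\le C$. A change of variables and the bound $j_t\ge(1-t)/2$ give
\[
\int\sigma|q_t|^p=\int\sigma|u-1|^pj_t^{1-p}\le C(1-t)^{1-p}\|\rho-\sigma\|_{L^p}^p .
\]
By \eqref{eq:S1} and $\underline t\le t$, the length of $b$ is at most
\[
C\|\rho-\sigma\|_{L^p}\int_0^1(1-t)^{1/p-1}\dd t=pC\|\rho-\sigma\|_{L^p}.
\]

\medskip\noindent\textbf{Reaching $\sigma$ exactly.}
The final density $\tilde\rho=(X_1)_\#\rho$ is compatible with $\sigma$. Since $J_1=u$, \eqref{eq:lag} gives $\|\tilde\rho-\sigma\|_\infty\le C'h$. The second equation of \eqref{eq:eul}, with the bounds on $\nabla b$ and $\nabla q$, gives $\|\log\tilde\rho\|_{C^1}\le C'$. So the path $\sigma_s=(1-s)\tilde\rho+s\sigma$ satisfies $\|\log\sigma_s\|_{C^1}\le C'$. It is generated by the drift $\cS_{\sigma_s}(\tilde\rho-\sigma)$, whose length is at most $C'h$ by \eqref{eq:S1}. Thus
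\[
D_\Omega(\rho,\sigma)\le C\|\rho-\sigma\|_{L^p}+C'h ,
\]
and we let $h\to0$. \qed

\section{Technical Details for Moving Grains}\label{app:grains}

\begin{proof}[Proof of Lemma~\ref{lem:grains}]
Let $V_i(t)=|U_i^0|^{1-t}|U_i^1|^t$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:room}
\sum_iV_i(t)\le|\Omega| .
\end{equation}
Fix $\theta\in(0,1)$ with $\theta^4>1-\delta$. Choose $t_k=k/K$, with $K$ so large that $\min V_i\ge\theta\max V_i$ on every interval $[t_k,t_{k+1}]$, for every $i$. We call this interval step $k$.

\medskip\noindent\textbf{Bins.}
Take a cubic grid of mesh $\ell$, with $1/\ell$ an integer. In each closed grid cube contained in $\Omega$, place a concentric closed cube of volume $\theta\ell^d$, called a \emph{bin}. The grid cubes inside an open set exhaust its volume as $\ell\to0$. So we can fix $\ell$ such that there are more than $\theta|\Omega|\ell^{-d}+2n$ bins, and each $U_i^\tau$ contains at least $\theta|U_i^\tau|\ell^{-d}+1$ of them.

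Since $d\ge2$, the complement $O$ of the bins in $\Omega$ is open and connected, and the boundary of a grid cube is connected. Join the boundaries of the grid cubes that hold bins by finitely many polygonal paths in $O$. Together with these boundaries, the paths form a compact, polygonally connected set $\Gamma\subset O$.

\medskip\noindent\textbf{Grains.}
For each $i$ we use $N$ \emph{grains} of type $i$. A grain is a closed axis-parallel cube that carries the mass $\theta^4m_i/N$, spread uniformly. At time $t$ its volume is $\theta^4V_i(t)/N$, so its density is $m_i/V_i(t)$.

Each bin holds grains of one type only. During step $k$, a bin used for type $i$ is divided into $c_{ik}=\nu^d$ congruent cubic slots. Here $\nu$ is the largest integer for which a slot is strictly larger than a grain throughout the step. As $N\to\infty$, the ratio $N/c_{ik}$ tends to $\theta^3\ell^{-d}\max_{[t_k,t_{k+1}]}V_i$. We fix $N$ so large that
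\begin{equation}\label{eq:count}
N/c_{ik}\le\theta V_i(t)\ell^{-d}\qquad\text{for all $i$, $k$ and }t\in[t_k,t_{k+1}],
\end{equation}
and that the diameter of every grain is always less than the distance from $\Gamma$ to the complement of $O$.

Order the slots of a bin by nondecreasing first coordinate. The grains in a bin will always sit at the centers of an initial segment of the slots. The last grain can then slide in the direction $e_1$, without touching another grain, until its center lies on $\Gamma$. It can travel along $\Gamma$ and enter the first free slot of another bin by the reverse motion. We call this a \emph{transfer}. It consists of translations only.

\medskip\noindent\textbf{The motion.}
Start with the grains of type $i$ in $\lceil N/c_{i0}\rceil$ bins inside $U_i^0$, all full except possibly one. There are enough such bins by \eqref{eq:count}. During step $k$, dilate all grains about their centers as prescribed.

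Between steps $k-1$ and $k$, stop the clock and repack the types one at a time. Empty the old bins one after another, beginning with the partly filled one. Transfer their grains into new bins, divided for step $k$, which are filled one after another. At every moment each type has at most two partly filled bins. By \eqref{eq:count}, type $i$ therefore occupies at most $2+\theta V_i(t_k)\ell^{-d}$ bins. By \eqref{eq:room}, an empty bin is always available.

After the last step there is still an empty bin. The contents of any bin can be transferred to an empty one, and such exchanges generate all permutations of the contents of the bins. By \eqref{eq:count} we can thus bring all grains of type $i$ into $U_i^1$, for every $i$. The initial density is at most $f^0$, the final density is at most $f^1$, and the total mass is $\theta^4\int f^0$.

\medskip\noindent\textbf{The drift.}
Parametrize the whole motion, transfers included, by one time interval. Each grain has a center $c$ and a side $s$ that are piecewise smooth in time. By compactness the grains stay at a positive distance from one another and from $\partial\Omega$. Let $\chi$ be a cutoff equal to one near $[-\frac12,\frac12]^d$ and supported in a sufficiently small neighborhood of it. Then the terms of
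\[
b(x)=\sum_{\text{grains}}\nabla\Big[\chi\Big(\frac{x-c}s\Big)\Big(\dot c\cdot(x-c)+\frac{\dot s}{2s}|x-c|^2\Big)\Big]
\]
have disjoint compact supports in $\Omega$. This gradient field generates the motion, and $\nabla b=(\dot s/s)\Id$ on each grain. During transfers this matrix is zero. During the steps, which have total duration one, its norm on a grain of type $i$ is $\kappa|\log(|U_i^1|/|U_i^0|)|$. This gives the bound on the length, and a change of time turns $b$ into a move.

Finally, let $g\in C_c^\infty(\Omega)$ be nonnegative, below the initial density of the grains, and of mass at least $(1-\delta)\int f^0$. All the stated inequalities hold for $g$.
\end{proof}

\section{Technical Details for the Cell Problem}\label{app:cell}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
The function $\check H-H$ is Lipschitz, nonpositive and zero at both ends. Approximating it in $W^{1,p}$, we find a smooth $w\le0$ with $w(0)=w(1)=0$ and
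\[
\kappa^p\int_0^1|H'+w'|^p<\kappa^p\int_0^1|\check H'|^p+\delta .
\]
Put $S_t=\frac1d(H'+w')\Id-F_t^{-1}\dot F_t$. Then
\begin{equation}\label{eq:St}
\tr S_t=w'(t),\qquad\dot F_tF_t^{-1}+F_tS_tF_t^{-1}=\frac{H'+w'}d\,\Id .
\end{equation}
We keep almost all the mass in a core inside $\square$ and move the core with the linear field $S_t\xi$. Before it can reach the boundary, we reshape it into a cube using Proposition~\ref{prop:local}.

\medskip\noindent\textbf{Moving the core.}
Fix $\eta\in(0,\frac18)$. Let $P_t$ be the centered closed cube of volume $(1-\eta)e^{w(t)}$, so that $P_t\subset P_0=P_1\subset\square$. Take $\chi\in C_c^\infty(\square)$ equal to one near $P_0$, and let $\Phi_{s,t}$ be the flow from time $s$ to time $t$ of $V_t(\xi)=\chi(\xi)S_t\xi$. Choose $t_k=k/K$, with $K$ so large that $\Phi_{t_k,t}(P_{t_k})$ stays in the interior of $\{\chi=1\}$ for $t\in[t_k,t_{k+1}]$. Then $\Phi_{t_k,t_{k+1}}$ is linear on $P_{t_k}$. By \eqref{eq:St}, it maps $P_{t_k}$ onto a set of volume $|P_{t_{k+1}}|$.

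\medskip\noindent\textbf{Reshaping the core.}
For $0\le k\le K$, choose smooth positive probability densities $g_k^\varepsilon$ on $\square$ that equal one near $\partial\square$, are bounded uniformly in $\varepsilon$, and converge in $L^1$ to $\mathbf 1_{P_{t_k}}/|P_{t_k}|$ as $\varepsilon\to0$.

For $k<K$, let $g$ be either $(\Phi_{t_k,t_{k+1}})_\#g_k^\varepsilon$ or $g_{k+1}^\varepsilon$, and let $a=1/|P_{t_{k+1}}|$. In both cases $g$ is uniformly bounded and converges in $L^1$ to a function with values in $\{0,a\}$. The function $s\mapsto s|\log(s/a)|^p$ is continuous and vanishes at $0$ and $a$. So $\int g|\log g-\log a|^p\to0$. Proposition~\ref{prop:local}, with any coupling, gives
\begin{equation}\label{eq:reshape}
D_\square\big((\Phi_{t_k,t_{k+1}})_\#g_k^\varepsilon,\ g_{k+1}^\varepsilon\big)\to0\qquad(\varepsilon\to0).
\end{equation}
In the same way, for $k=0$ and $k=K$,
\begin{equation}\label{eq:open}
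\limsup_{\varepsilon\to0}D_\square(1,g_k^\varepsilon)\le\kappa|\log(1-\eta)|<2\eta .
\end{equation}

\medskip\noindent\textbf{Assembling the move.}
First go from the density $1$ to $g_0^\varepsilon$, in time $\eta$. Then, for $k=0,\dots,K-1$, apply $\Phi_{t_k,t_{k+1}}$ in time $(1-3\eta)/K$, and go from the resulting density to $g_{k+1}^\varepsilon$ in time $\eta/K$. Finally go from $g_K^\varepsilon$ to $1$, in time $\eta$. For the passages in \eqref{eq:reshape} and \eqref{eq:open} we use nearly optimal moves, and we call their time intervals \emph{pauses}.

Outside the pauses we set $v_t=\dot\lambda(t)V_{\lambda(t)}$. Here $\lambda$ is a smooth nondecreasing map of $[0,1]$ onto itself, independent of $\varepsilon$, which equals the appropriate $t_k$ on each pause and satisfies $\dot\lambda\le1/(1-4\eta)$. The resulting $v$ is a move that carries the density $1$ to itself. So $\psi_1$ preserves volume.

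\medskip\noindent\textbf{The cost.}
The integrand of $\mathcal C(F,v)$ is at most $C(1+\|\nabla v_t(\psi_t)\|^p)$, with $C$ depending only on $F$, $d$ and $p$. By \eqref{eq:reshape} and \eqref{eq:open}, as $\varepsilon\to0$ the pauses contribute at most
\[
C\big(3\eta+2\eta^{1-p}(2\eta)^p\big)+o(1)=O(\eta)+o(1).
\]
Outside the pauses, $v$ does not depend on $\varepsilon$. The mass outside the moving core $\Phi_{t_k,\lambda(t)}(P_{t_k})$ tends to zero, and on the core $\nabla v_t=\dot\lambda S_{\lambda(t)}$. Therefore
\[
\limsup_{\varepsilon\to0}\mathcal C(F,v)\le O(\eta)+\int_0^1\big\|\dot F_tF_t^{-1}+\dot\lambda(t)F_tS_{\lambda(t)}F_t^{-1}\big\|^p\dd t .
\]
Since $\int_0^1\dot\lambda=1$ and $0\le\dot\lambda\le1/(1-4\eta)$, as $\eta\to0$ we have $\dot\lambda\to1$ boundedly in $L^1$ and $\lambda(t)\to t$ uniformly. By \eqref{eq:St}, the right side tends to $\kappa^p\int_0^1|H'+w'|^p$. Taking $\eta$ small, and then $\varepsilon$ small, completes the proof.
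\end{proof}

\end{document}
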